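# Approximate quasiconvexity in submodular integer programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Favati and Tardella proved that a submodular integrally convex function can be minimized in polynomial time over a bounded discrete rectangle. We show that integer convexity can be replaced by a much weaker condition, which involves only the order of the function values.

Call $f$ $\delta$-quasiconvex if, within $\ell_\infty$-distance $\delta$ of the midpoint of any two points $x,y$ of its domain, there is an integer point $z$ with $f(z)\le\max\{f(x),f(y)\}$. Let $f$ be submodular and $\delta$-quasiconvex on a rectangle of $\mathbf Z^n$ with edges of length at most $K$. Given $\delta$ and an evaluation oracle, we find a point that is optimal among all points within distance $\delta$ of it, deterministically and in time polynomial in $n$, $\delta$ and $\log K$. We find a global minimum point in such time if the inequality can be made strict whenever $f(x)\ne f(y)$.

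In particular, submodular functions that are discretely convex in the sense of Miller can be minimized over a bounded rectangle in polynomial time. For these functions Favati and Tardella gave a pseudopolynomial algorithm.

**Key words:** Discrete convexity, quasiconvexity, nonlinear integer programming, submodularity, ellipsoid method.

## 1. Introduction and notations

A submodular function on a rectangle of $\mathbf Z^n$ with edges of length $K$ can be minimized in time polynomial in $n$ and $K$ (see refs. [2,18]). Every function of one variable is submodular, so a further assumption is needed to replace $K$ by $\log K$.

Favati and Tardella [5, Proposition 5.2] showed that integer convexity is such an assumption. They also observed [5, Remark 6.1] that their second algorithm remains correct under the weaker discrete convexity of Miller [12]. That algorithm is only pseudopolynomial.

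Submodular integrally convex functions are now called $L^\natural$-convex [6,15]. They can be minimized with $O(n\log K)$ minimizations of submodular set functions, by scaling methods based on a proximity theorem [10,15]. Proximity theorems have since been proved for the discrete midpoint convex functions of [14,19], and for all integrally convex functions [13]. The submodular members of these classes, however, are again just the $L^\natural$-convex functions.

Other work starts from different assumptions. Ordinal versions of discrete convexity are studied in [16,21], and a class containing all restrictions of convex functions is minimized in polynomial time for fixed $n$ in [22]. Local minima of a submodular function can also be obtained as fixed points of an order-preserving map, namely the map sending $x$ to the least minimum point in a neighborhood of $x$ (see [20]). The recent algorithm of Chen, Gao, Li, Rubinstein and Yannakakis [3] then needs $O(5^n(\log K)^{\lceil\log_2 n\rceil})$ evaluations of the map, and these authors show that no polynomial bound holds for general order-preserving maps. To our knowledge, no polynomial algorithm was known for submodular functions satisfying Miller's condition.

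We give such an algorithm under a still weaker hypothesis: each level set has to contain a point near the midpoint of any two of its points, and local minima have to be global (Proposition 5.1). These functions need not have a convex extension and satisfy no proximity theorem. Hence neither the proof in [5] nor the scaling methods apply to them.

Our approach is to replace $f$ by its minimum over a moving window of polynomial size. This thickens every level set without increasing its distance from a convex set. The defect of convexity then becomes small relative to the width of the set in every direction, and an ellipsoid method can tolerate it. The result is a polynomial reduction from large rectangles to small ones (Proposition 4.1). Submodularity is used only to solve the small problems.

The following notations are used throughout. A *discrete rectangle* is a product of $n$ intervals of integers. We assume $n\ge2$, adding a variable fixed at zero if necessary, and $\delta$ and $K$ denote positive integers. We put
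$$B=\{x\in\mathbf R^n:\|x\|_\infty\le1\},\qquad U=\{x\in\mathbf R^n:\|x\|_2\le1\}.$$
The unit vectors are $e^1,\dots,e^n$, their sum is $\mathbf 1$, and $\operatorname{co}S$ is the convex hull of $S$. For a matrix, $\|\cdot\|_2$ is the operator norm.

For $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ we write
$$\operatorname{dom}f=\{x:f(x)<+\infty\},\qquad L(z)=\{x\in\mathbf Z^n:f(x)\le f(z)\}.$$
A function given on a subset of $\mathbf Z^n$ is extended by $+\infty$. A point $x\in\operatorname{dom}f$ is a *$\delta$-local minimum point* iff $f(x)\le f(y)$ for all integer $y\in x+\delta B$. The function is *submodular* iff $f(x\vee y)+f(x\wedge y)\le f(x)+f(y)$ for all $x,y$, where $\vee$ and $\wedge$ are the componentwise maximum and minimum.

All algorithms are deterministic. Their running time counts evaluations of $f$, arithmetic operations and comparisons.

## 2. Approximate quasiconvexity

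**Definition 2.1**

A function $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ is *$\delta$-quasiconvex* iff for all $x,y\in\operatorname{dom}f$ there is $z\in\mathbf Z^n$ such that
$$\|z-(x+y)/2\|_\infty\le\delta\qquad\text{and}\qquad f(z)\le\max\{f(x),f(y)\}.\tag{1}$$
It is *semistrictly $\delta$-quasiconvex* iff, in addition, the second inequality can be made strict whenever $f(x)\ne f(y)$. It is *$\delta$-convex* iff $z$ can always be chosen with $f(z)\le(f(x)+f(y))/2$.

Each of these three properties implies the previous one, and each is preserved when $\delta$ is increased. The first two depend only on the order of the values of $f$.

**Proposition 2.1**

If $f$ is semistrictly $\delta$-quasiconvex, then every $2\delta$-local minimum point for $f$ is a global minimum point.

**Proof:**

Suppose that $x\in\operatorname{dom}f$ is not a global minimum point. Among the points with $f(y)<f(x)$, take one with $\|y-x\|_\infty$ least. Definition 2.1 gives a point $z$ with $f(z)<f(x)$ and $\|z-x\|_\infty\le\|y-x\|_\infty/2+\delta$. Since $\|z-x\|_\infty\ge\|y-x\|_\infty$, we obtain $\|y-x\|_\infty\le2\delta$. ∎

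We next pass from midpoints to convex hulls. Estimates of this kind are classical in the theory of approximately convex sets and functions (see refs. [4,9]), and we include the standard proof. Set
$$\varepsilon=2\delta\lceil\log_2(n+1)\rceil .$$

**Proposition 2.2**

Let $f$ be $\delta$-quasiconvex, let $t\in\mathbf R\cup\{+\infty\}$ and let $S=\{x\in\mathbf Z^n:f(x)<t\}$. Then $\operatorname{co}S\subset S+\varepsilon B$.

**Proof:**

Assume $S\ne\emptyset$ and consider the continuous function $d(x)=\min_{s\in S}\|x-s\|_\infty$ on $\mathbf R^n$. Applying (1) to points of $S$ nearest to $x$ and to $y$, we get
$$d((x+y)/2)\le(d(x)+d(y))/2+\delta .$$

Fix $x,y$ and let $\mu$ be the maximum on $[0,1]$ of
$$h(\lambda)=d((1-\lambda)x+\lambda y)-(1-\lambda)d(x)-\lambda d(y).$$
By symmetry we may assume that it is attained at some $\lambda_0\le1/2$. Then $\mu\le(h(0)+h(2\lambda_0))/2+\delta\le\mu/2+\delta$, so $\mu\le2\delta$.

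By induction on $k$, it follows that $d\le2\delta k$ at every convex combination of at most $2^k$ points of $S$. Carathéodory's theorem completes the proof. ∎

## 3. Discrete convexity and approximate quasiconvexity

In this section we compare Definition 2.1 with the earlier notions and describe some functions that satisfy it.

For $x\in\mathbf R^n$ let $N(x)=\{z\in\mathbf Z^n:\|z-x\|_\infty<1\}$. A real function on a discrete rectangle $X$ is *discretely convex in the sense of Miller* [12] iff
$$\min\{f(z):z\in N((1-\lambda)x+\lambda y)\}\le(1-\lambda)f(x)+\lambda f(y)\tag{2}$$
for all $x,y\in X$ and $\lambda\in[0,1]$. Integrally convex functions satisfy (2), as noted in [5]. Taking $\lambda=1/2$ in (2), we obtain
$$\text{integrally convex}\ \Rightarrow\ \text{convex in Miller's sense}\ \Rightarrow\ 1\text{-convex}\ \Rightarrow\ \text{semistrictly 1-quasiconvex}.\tag{3}$$

The first step already enlarges the class of submodular functions considerably.

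**Proposition 3.1**

Let $\varphi:\mathbf R^n\to\mathbf R$ be convex and submodular. Then $f(x)=\min\{\varphi(y):x\le y\le x+\mathbf 1\}$ is submodular and satisfies (2) on every discrete rectangle.

**Proof:**

Let $y,y'$ attain the minima defining $f(x),f(x')$. The points $y\vee y'$ and $y\wedge y'$ are feasible for $x\vee x'$ and $x\wedge x'$, so $f$ is submodular.

Put $m=(1-\lambda)x+\lambda x'$ and $v=(1-\lambda)y+\lambda y'$, so that $m\le v\le m+\mathbf 1$. Let $z_i=\lfloor m_i\rfloor$ if $v_i\le\lfloor m_i\rfloor+1$, and $z_i=\lceil m_i\rceil$ otherwise. Then $z\in N(m)$ and $z\le v\le z+\mathbf 1$. Hence $f(z)\le\varphi(v)\le(1-\lambda)f(x)+\lambda f(x')$. ∎

**Example 3.1**

Let $s\ge2$ and $M\ge1$ be integers. Apply Proposition 3.1 on $X=\{0,\dots,M\}\times\{0,\dots,sM\}$ to the convex submodular function
$$\varphi(y)=3s\,|y_2-sy_1|-y_1 .$$
Take an integer $\alpha\ge2s$ and $d\in\mathbf Z^2$ with $0<\|d\|_\infty<s$, so that $d_2\ne sd_1$. If $\alpha d\le y\le\alpha d+\mathbf 1$, then $|y_2-sy_1|\ge\alpha-s\ge\alpha/2$ and $y_1\le\alpha s$. Hence $f(\alpha d)>0\ge f(0)$, and the origin is an $(s-1)$-local minimum point of the scaled function $d\mapsto f(\alpha d)$.

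On the other hand, $f(M,sM)\le-M$ and $f(x)\ge-x_1-1$. Every global minimum point therefore has $x_1\ge M-1$, and $M$ is arbitrary.

Thus submodular functions satisfying (2) admit no proximity bound, even for $n=2$. An integrally convex function would have a minimum point within distance $2(\alpha-1)$ of the origin [13, Theorem 4.1]. So, for large $M$, $f$ is not even a strictly increasing transform of an integrally convex function.

The next result shows that approximate convexity holds whenever the coincidence of local and global minima survives two elementary operations. Its proof uses sign-compatible decompositions, as is customary in proximity arguments.

**Proposition 3.2**

Let $f$ be a real function on a discrete rectangle $X$. Suppose that, for every bounded discrete rectangle $Y\subset X$ and every $p\in\mathbf R^n$, all $\delta$-local minimum points of the restriction of $f(x)-p^Tx$ to $Y$ are global minimum points over $Y$. Then $f$ is $\lceil\delta\sqrt n\,\rceil$-convex.

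**Proof:**

*Step 1.* Let $x\ne y$ belong to $X$, let $Y$ be the smallest discrete rectangle containing them, and put
$$G=\{d\ne0:\ x+d\in Y,\ \|d\|_\infty\le\delta\}.$$
The system $p^Td\le f(x+d)-f(x)$, $d\in G$, is solved by a large positive multiple of $x-y$. By assumption, all its solutions satisfy $p^T(y-x)\le f(y)-f(x)$. Linear programming duality then gives numbers $\mu_d\ge0$ with
$$\sum_{d\in G}\mu_dd=y-x,\qquad\sum_{d\in G}\mu_d\,(f(x+d)-f(x))\le f(y)-f(x).\tag{4}$$
The vectors of $G$ lie in a common orthant. Hence
$$\sum_{d\in G}\mu_d\|d\|_2^2\le\delta\sum_{d\in G}\mu_d\|d\|_1=\delta\|y-x\|_1\le\delta\sqrt n\,\|y-x\|_2.\tag{5}$$

*Step 2.* Given $x^1,x^2\in X$, consider the probability distributions on the smallest discrete rectangle containing them that have mean $m=(x^1+x^2)/2$ and give $f$ an expected value at most $(f(x^1)+f(x^2))/2$. They form a nonempty compact set. Choose one that minimizes the expected value of $\|\cdot\|_2^2$.

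Let $x\ne y$ lie in its support. For a small $t>0$, move mass $t\mu_d$ from $x$ to $x+d$ for every $d\in G$, and do the same with the roles of $x$ and $y$ exchanged. By (4), the mean is unchanged and the expected value of $f$ does not increase. By (4) and (5), the expected value of $\|\cdot\|_2^2$ changes by at most
$$2t\left(\delta\sqrt n\,\|y-x\|_2-\|y-x\|_2^2\right).$$
Minimality gives $\|y-x\|_2\le\delta\sqrt n$.

Since $m$ is in the convex hull of the support, every point of the support is within distance $\delta\sqrt n$ of $m$. At least one of these points has value at most $(f(x^1)+f(x^2))/2$. ∎

**Example 3.2**

Let $f(x)=h(x)+\sum_i\pi_i(x_i)$, where $h$ is submodular and integrally convex on $X$ and the $\pi_i$ are arbitrary functions with a common integer period $q$. The submodular function $f$ may have holes in its level sets.

By [6] (see also [13, Theorem 1.1]), for every integer $\alpha\ge0$ one has
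$$h(x)+h(y)\ge h(x+d)+h(y-d),\qquad d=(y-x-\alpha\mathbf 1)\vee0 .$$
When $q$ divides $\alpha$, the same inequality holds for $F(x)=f(x)-p^Tx$. Given $x\ne y$, exchange them if $y\le x$, and let $\alpha$ be the largest multiple of $q$ smaller than $\max_i(y_i-x_i)$. In either case we obtain a vector $d$ with $0<\|d\|_\infty\le q$ such that $F(x)+F(y)\ge F(x+d)+F(y-d)$, and both new points lie in the smallest rectangle containing $x$ and $y$.

Now let $x$ be nonoptimal for $F$ in a rectangle $Y$, and let $y\in Y$ be an $\ell_1$-nearest point with $F(y)<F(x)$. Then $F(y-d)\ge F(x)$, so $F(x+d)\le F(y)<F(x)$. By Proposition 3.2, $f$ is $\lceil q\sqrt n\,\rceil$-convex.

## 4. Reduction to small rectangles

In this section $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ is any $\delta$-quasiconvex function. We are given $\delta$, a point $x^0\in\operatorname{dom}f$, and an integer $K$ such that $L(x^0)\subset x^0+KB$.

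The *window problem* of radius $s$ at $y\in\mathbf Q^n$ is to find a minimum point of $f$ over $\mathbf Z^n\cap(y+sB)$, or to report that $f=+\infty$ on this set. We shall find a $\delta$-local minimum point by solving polynomially many window problems, with radii independent of $K$.

The outer loop is the ellipsoid method with shallow cuts (see [7]). The cuts are found by a variant of the pyramid construction of Nemirovski and Yudin [17], which was adapted to convex functions with noisy values in [1]. Here the error is in the position of the level sets. Lemma 4.1 shows that the windows make this error small in the norm of every ellipsoid that occurs.

We fix the constants
$$\nu=n\lceil\sqrt n\,\rceil,\qquad\rho=\frac1{8n},\qquad\sigma=\frac1{72\nu},\qquad\theta=2\sigma^2,\qquad\eta=\frac{\sigma^2}{16\nu},$$
$$r=\frac{2(\varepsilon+\delta)}{\eta},\qquad R=r+\varepsilon,\qquad\omega=\frac nr .$$
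Then $r$ and $R$ are integers, $R=O(\delta n^{9/2}\log n)$ and $3\omega\le1/(32n^2)$. For $y\in\mathbf R^n$ define
$$g(y)=\min\{f(x):x\in\mathbf Z^n\cap(y+RB)\}.$$

The algorithm keeps an ellipsoid $E=a+AU$ and a *record* $z\in\operatorname{dom}f$, whose value never increases. We denote by $z^0$ the record at the start of the current iteration. Points are compared by means of the following procedure.

**Procedure RANK($y$):** Solve the window problem of radius $R$ at $y$.

- *Case $g(y)<+\infty$.* Let $v$ be the point found, and let $v'$ solve the window problem of radius $\delta$ at $v$. If $f(v')=f(v)$, then **stop** the whole algorithm and return $v$. Otherwise put $\lambda(y)=1$, and set $z:=v'$ if $f(v')<f(z)$.
- *Case $g(y)=+\infty$.* Starting from the interval $[0,1]$, find by bisection numbers $0\le\lambda'<\lambda(y)\le1$ such that
$$g(z^0+\lambda'(y-z^0))<+\infty,\qquad g(z^0+\lambda(y)(y-z^0))=+\infty,\qquad(\lambda(y)-\lambda')\|y-z^0\|_\infty\le\delta .$$

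The *rank* of $y$ is the pair $(1/\lambda(y),g(y))$, and ranks are ordered lexicographically. The bisection uses only that $g(z^0)$ is finite and $g(y)$ is not. It requires no monotonicity along the segment.

By the rank of a vector $u\in U$ in Steps 1 and 2 we mean the rank of the point $a+Au$.

**Algorithm WINDOW:**

**Step 0:** Set $z:=x^0$, $a:=x^0$, $A:=n(K+r)I$.

**Step 1:** Set $z^0:=z$. Rank the $2n$ vectors $\pm\rho e^i$ and let $u$ be one of highest rank.

**Step 2:** Choose $j$ with $|u_j|=\|u\|_\infty$ and put
$$\kappa=\lfloor\|u\|_2/|u_j|\rfloor,\qquad q^i=\kappa\,(u_je^i-u_ie^j),\quad i=1,\dots,n.$$
Rank the vectors $(1-\theta)u\pm\sigma q^i$. **If** one of them has strictly higher rank than $u$, **then** replace $u$ by it and repeat Step 2.

**Step 3:** With $\bar u=u/\|u\|_2$, define
$$a^*=a-\rho A\bar u,\qquad A^*=(1+4\rho^2)\,A\,(I-\rho\,\bar u\bar u^T).$$
Replace $a$ and $A$ by an integer vector and an integer matrix whose entries are within 1 of those of $a^*$ and $(1+2\omega)A^*$. Go to Step 1.

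### Analysis of the algorithm

A returned point is a $\delta$-local minimum point by construction. To prove that the algorithm stops, we show that the volume of $E$ decreases while the inclusion
$$L(z)+rB\subset E\tag{6}$$
is maintained. This inclusion holds after Step 0, and a change of record preserves it.

Since $E$ is convex and symmetric about $a$, (6) implies $rB\subset AU$. In particular $A$ is nonsingular and
$$r\|c\|_1\le\|A^Tc\|_2\qquad\forall c\in\mathbf R^n.\tag{7}$$

In the three lemmas below we consider one iteration. We assume that (6) holds at its start and that the algorithm has not yet stopped.

**Lemma 4.1**

For every point $y\in E$ ranked in this iteration there is a vector $c\ne0$ with the following properties.

(a) $c^T(w-y)\le\eta\|A^Tc\|_2$ for every point $w$ ranked in this iteration whose rank does not exceed that of $y$.

(b) $c^T(x-y)\le0$ for every $x\in L(z)+rB$, where $z$ is the record at any time after $y$ has been ranked.

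**Proof:**

Put $\lambda=\lambda(y)$, $p=z^0+\lambda(y-z^0)$ and $S=\{x\in\mathbf Z^n:f(x)<g(y)\}$. In both cases of the procedure we have $g(p)=g(y)$ and $f(z)<g(y)$. Thus $p\notin S+RB$ and $L(z)\subset S$.

By Proposition 2.2, the convex set $\operatorname{co}S+rB$ is contained in $S+RB$. It can therefore be separated from $p$: there is $c\ne0$ with
$$c^Ts+r\|c\|_1\le c^Tp\qquad\forall s\in\operatorname{co}S.\tag{8}$$
Since $R+\delta-r=\varepsilon+\delta=\eta r/2$, we also have
$$c^T(x-p)\le\tfrac12\eta r\|c\|_1\qquad\forall x\in\operatorname{co}S+(R+\delta)B.\tag{9}$$

Suppose first that $g(y)<+\infty$. Then $p=y$, and (b) follows from (8). A point $w$ as in (a) satisfies $g(w)\le g(y)$. The point $v'$ found when $w$ was ranked has $f(v')<g(w)$ and $\|v'-w\|_\infty\le R+\delta$. Hence $w\in S+(R+\delta)B$, and (a) follows from (9) and (7).

Suppose now that $g(y)=+\infty$. Then $S=\operatorname{dom}f$ contains $z^0$. Both $y$ and $z^0$ lie in $E$, so (8) with $s=z^0$ gives
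$$r\|c\|_1\le\lambda\,c^T(y-z^0)\le2\lambda\|A^Tc\|_2.\tag{10}$$
In particular $c^T(y-z^0)>0$. Hence $c^Tp\le c^Ty$, and (b) again follows from (8).

A point $w$ as in (a) satisfies $\lambda(w)\ge\lambda$. Whichever case of the procedure applied to $w$, the point $z^0+\lambda(w)(w-z^0)$ lies in $S+(R+\delta)B$. By convexity, $x=z^0+\lambda(w-z^0)$ lies in $\operatorname{co}S+(R+\delta)B$. Since $x-p=\lambda(w-y)$, inequalities (9) and (10) yield
$$\lambda\,c^T(w-y)\le\tfrac12\eta r\|c\|_1\le\lambda\eta\|A^Tc\|_2 .$$
Dividing by $\lambda>0$ gives (a). ∎

**Lemma 4.2**

Step 2 is performed $O(n^3\log n)$ times in the iteration. If Step 3 is reached, then
$$\bar u^T\xi\le2\rho\qquad\text{whenever}\qquad a+A\xi\in L(z)+rB.\tag{11}$$

**Proof:**

Each $q^i$ is orthogonal to $u$, and $\|q^i\|_2^2\le2\kappa^2u_j^2\le2\|u\|_2^2$. Hence every vector $w$ ranked in Step 2 is nonzero and satisfies
$$\|w\|_2^2\le\left((1-\theta)^2+\theta\right)\|u\|_2^2\le(1-\theta/2)\|u\|_2^2.\tag{12}$$
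All ranked vectors thus have norm at most $\rho$, and the corresponding points lie in $E$.

For the current $u$, apply Lemma 4.1 to $y=a+Au$ and put $b=A^Tc/\|A^Tc\|_2$. Property (a) becomes
$$b^T(w-u)\le\eta\tag{13}$$
for every ranked vector $w$ whose rank does not exceed that of $u$.

The rank of $u$ only increases during the iteration, so (13) applies to all the vectors $\pm\rho e^i$. This gives $\rho\|b\|_\infty\le\|u\|_2+\eta$. Since $\rho\|b\|_\infty\ge\rho/\sqrt n\ge1/(8\nu)$, we obtain
$$\|u\|_2\ge\frac1{16\nu},\qquad\text{and hence}\qquad\eta\le\tfrac12\theta\|u\|_2.\tag{14}$$
By (12) and (14), $u$ is replaced at most $(4/\theta)\ln(16\nu\rho)=O(n^3\log n)$ times.

When Step 3 is reached, (13) holds for all the vectors $(1-\theta)u\pm\sigma q^i$. That is,
$$\sigma|b^Tq^i|\le\theta\,b^Tu+\eta,\qquad i=1,\dots,n.$$
Together with (14), this implies
$$b^T\bar u\ge-\tfrac12\qquad\text{and}\qquad|b^Tq^i|\le3\sigma\|u\|_2 .$$
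Now $b^Tq^i=\kappa u_j\left(b_i-(b_j/u_j)u_i\right)$ and $\kappa|u_j|\ge\|u\|_2/2$. So every component of $b-(b_j/u_j)u$ has absolute value at most $6\sigma$. The Euclidean distance $s$ from $b$ to the line $\mathbf Ru$ therefore satisfies $s\le6\sigma\sqrt n\le1/(12n)$.

As $(b^T\bar u)^2=1-s^2>1/4$ and $b^T\bar u\ge-1/2$, we must have $b^T\bar u>0$. Consequently
$$\|b-\bar u\|_2^2=2(1-b^T\bar u)\le2s^2\le\rho^2 .$$

Finally, let $\xi$ be as in (11). Then $\|\xi\|_2\le1$ by (6), and $b^T\xi\le b^Tu\le\rho$ by property (b). Hence $\bar u^T\xi\le b^T\xi+\|b-\bar u\|_2\le2\rho$. ∎

**Lemma 4.3**

Let $a',A'$ be produced by Step 3. Then $L(z)+rB\subset a'+A'U$, and
$$|\det A'|\le\exp\!\left(-\frac1{32n}\right)|\det A|,\qquad\|A'\|_2\le\exp\!\left(\frac3{32n^2}\right)\|A\|_2 .$$

**Proof:**

Let $a+A\xi\in L(z)+rB$ and put $t=\bar u^T\xi$. By (6) and (11), $\|\xi\|_2\le1$ and $-1\le t\le2\rho$. We can write
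$$a+A\xi=a^*+A(I-\rho\,\bar u\bar u^T)\zeta,\qquad\zeta=(I-\rho\,\bar u\bar u^T)^{-1}(\xi+\rho\bar u),$$
and then
$$\|\zeta\|_2^2\le1-t^2+\frac{(t+\rho)^2}{(1-\rho)^2}.$$
The right side is convex in $t$. It equals 1 at $t=-1$ and is at most $1+8\rho^2$ at $t=2\rho$. Hence $\|\zeta\|_2\le1+4\rho^2$, which proves $L(z)+rB\subset a^*+A^*U$. Moreover,
$$\frac{|\det A^*|}{|\det A|}=(1+4\rho^2)^n(1-\rho)\le\exp\!\left(-\frac1{16n}\right),\qquad\frac{\|A^*\|_2}{\|A\|_2}\le\exp\!\left(\frac1{16n^2}\right).\tag{15}$$

It remains to account for the rounding. The inclusion just proved gives $rU\subset A^*U$, so $\|(A^*)^{-1}\|_2\le1/r$. Therefore
$$\|(A^*)^{-1}A'-(1+2\omega)I\|_2\le\omega,\qquad\|(A^*)^{-1}(a'-a^*)\|_2\le\omega .$$
The singular values of $(A^*)^{-1}A'$ thus lie in $[1+\omega,1+3\omega]$. The lower bound shows that $a'+A'U$ contains $a^*+A^*U$. The upper bound, with (15) and $3\omega\le1/(32n^2)$, gives the two inequalities. ∎

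### Complexity of the algorithm

**Proposition 4.1**

Let $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ be $\delta$-quasiconvex, let $x^0\in\operatorname{dom}f$, and let $L(x^0)\subset x^0+KB$. Then WINDOW returns a $\delta$-local minimum point after solving
$$O\!\left(n^6\log n\,\log^2(nK)\right)$$
window problems of radius $O(\delta n^{9/2}\log n)$. Outside these problems the values of $f$ are only compared. The remaining work is polynomial in $n$, $\log\delta$, $\log K$ and the binary length of $x^0$.

**Proof:**

By Lemma 4.3, inclusion (6) holds throughout, so $|\det A|\ge r^n$ at all times. Put $\Gamma=n(1+K/r)$. Initially $A=r\Gamma I$. By the same lemma, at most $32n^2\ln\Gamma$ iterations are completed, and $\|A\|_2\le r\Gamma^4$ at all times.

By Lemma 4.2, each iteration ranks $O(n^4\log n)$ points. Each such point satisfies $\|y-z^0\|_\infty\le2r\Gamma^4$, and $r/\delta$ is bounded by a polynomial in $n$. So one call of RANK solves $O(\log(nK))$ window problems. Multiplying the three bounds gives the stated number.

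The matrix $A$ and the vector $a$ are integral, and $a$ moves by at most $\|A\|_2+\sqrt n$ in an iteration. After $k$ replacements, the components of $u$ have the common denominator $8n(72\nu)^{2k}$. Hence all numbers have polynomial length. Square roots are needed only to compute the integer $\kappa$ and to approximate $a^*$ within 1, and both tasks take polynomial time. ∎

**Remark 4.1**

For $\delta$-quasiconvex functions whose $\delta$-local minima are global, Proposition 4.1 turns any pseudopolynomial algorithm for subrectangles into an algorithm that is polynomial in $n$, $\delta$ and $\log K$. For instance, if such a function is given as $\sum_if_i(x_i,x_{i+1})$, the window problems can be solved by dynamic programming, and no submodularity is needed.

## 5. Submodularity and approximate quasiconvexity: a polynomial algorithm

We now solve the window problems by means of the following result of Schrijver [18, Section 6]. Let $\mathcal F$ be a family of subsets of a finite set, closed under union and intersection. Suppose that we know its smallest member and, for each element, the smallest member containing that element (if there is one). Then a submodular function on $\mathcal F$, given by an evaluation oracle, can be minimized in strongly polynomial time.

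We call *monotone system* a finite system of inequalities $\alpha x_i-\beta x_j\le\gamma$, where $i\ne j$, the coefficients are integers, and $\alpha,\beta\ge0$. Its set of integer solutions is closed under $\vee$ and $\wedge$. Every discrete rectangle is such a set. The following lemma is well known (see refs. [2,8]).

**Lemma 5.1**

Let $f$ be submodular, and let $\operatorname{dom}f$ be the set of integer solutions of a given monotone system. Then a window problem of radius $s$ can be solved in time polynomial in $n$, $s$ and the size of the system.

**Proof:**

Let the window be $Y=\{x\in\mathbf Z^n:\ell\le x\le\ell'\}$. To find the least solution in $Y$, start from $x=\ell$. While some inequality $\alpha x_i-\beta x_j\le\gamma$ is violated, increase $x_j$ by one. Every solution in $Y$ remains componentwise at least $x$. So, after at most $2sn+1$ steps, either $x$ is the least solution in $Y$, or $x$ has left $Y$ and there is none.

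Represent $x\in Y$ by the set $\{(i,k):\ell_i<k\le x_i\}$. The solutions in $Y$ become a family closed under union and intersection, on at most $2sn$ elements, and $f$ is submodular on it. The smallest member containing $(i,k)$ is found by the same procedure, with $\ell_i$ raised to $k$. Schrijver's result now applies. ∎

We can now state the main result.

**Proposition 5.1**

Let $X\subset\mathbf Z^n$ be a discrete rectangle with edges of length at most $K$, and let $f:X\to\mathbf R$ be submodular and $\delta$-quasiconvex. Suppose that $X$, $\delta$ and an evaluation oracle for $f$ are given.

(i) A $\delta$-local minimum point for $f$ can be found in time polynomial in $n$, $\delta$ and $\log K$.

(ii) If every $\delta$-local minimum point is global, or if $f$ is semistrictly $\delta$-quasiconvex, then a global minimum point for $f$ can be found in time polynomial in $n$, $\delta$ and $\log K$.

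The bounds do not depend on the values of $f$.

**Proof:**

Any $x^0\in X$ satisfies $L(x^0)\subset X\subset x^0+KB$. Part (i) follows from Proposition 4.1 and Lemma 5.1, and it gives the first case of (ii). In the second case, apply (i) with $2\delta$ in place of $\delta$ and use Proposition 2.1. ∎

By (3), the case $\delta=1$ contains Proposition 5.2 of [5]. It also covers Miller's class, which is strictly larger by Example 3.1.

**Corollary 5.1.1**

A submodular function that is discretely convex in the sense of Miller, on a discrete rectangle with edges of length at most $K$, can be minimized in time polynomial in $n$ and $\log K$.

From Proposition 3.2 we obtain a statement in which no notion of convexity appears.

**Corollary 5.1.2**

Let $\Phi$ be a class of real submodular functions on bounded discrete rectangles, closed under restriction to subrectangles and under addition of linear functions. Suppose that, for a given $\delta$, all $\delta$-local minimum points of members of $\Phi$ are global. Then a member of $\Phi$ whose rectangle has edges of length at most $K$ can be minimized in time polynomial in $n$, $\delta$ and $\log K$.

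The domain need not be a rectangle, and it is enough that one level set be bounded.

**Proposition 5.2**

Let $f:\mathbf Z^n\to\mathbf R\cup\{+\infty\}$ be submodular and $\delta$-quasiconvex, and let $\operatorname{dom}f$ be the set of integer solutions of a given monotone system. Suppose that $\delta$, a point $x^0\in\operatorname{dom}f$ and an integer $K$ with $L(x^0)\subset x^0+KB$ are given. Then both conclusions of Proposition 5.1 hold, in time polynomial in $n$, $\delta$, $\log K$ and the sizes of the system and of $x^0$.

**Proof:**

Proposition 4.1, Lemma 5.1 and Proposition 2.1 all hold under these assumptions, so the previous proof applies. ∎

This includes the unbounded quadratic case of [5, Proposition 5.3], where the level sets lie in explicitly known ellipsoids.

**Remark 5.1**

Three simple examples show the role of the assumptions in Proposition 5.1(ii).

- Every function on $\{0,\dots,\delta\}$ is submodular and $\delta$-convex. So at least $\delta$ evaluations may be needed, and $\delta$ cannot be replaced by $\log\delta$.
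- A function on $\{0,\dots,K\}$ that is $-1$ at one unknown point and $0$ elsewhere is submodular and 1-quasiconvex. So (1) alone does not suffice for global minimization.
- Every function on $\{0,1\}^n$ is 1-convex. So submodularity cannot simply be omitted.

**Remark 5.2**

Unless P = NP, ordinary convexity on $\mathbf R^n$ cannot take the place of our assumptions. Given rationals $\alpha_1,\dots,\alpha_k,\gamma$ and an integer $M$, it is NP-complete to decide whether some integer $x_0\in[1,M]$ brings every $\alpha_ix_0$ within $\gamma$ of an integer (Lagarias [11]; see also [8]). The answer is yes exactly when the convex submodular function
$$\sum_{i=1}^k\max\{0,\ |x_i-\alpha_ix_0|-\gamma\}$$
has minimum zero over the discrete rectangle $1\le x_0\le M$, $|x_i|\le\lceil|\alpha_i|M\rceil$.

## 6. Concluding remarks

The polynomial solvability established in [5] does not depend on a convex extension or on a proximity theorem. It is enough that the level sets of a submodular function be midpoint convex up to a polynomial distance, and that minima over neighborhoods of polynomial radius be global.

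The gain is in the class of functions that can be minimized in polynomial time. The exponents and constants of WINDOW are large, we have not implemented it, and for $L^\natural$-convex functions the algorithms of [10,15] remain much faster. We do not know whether windows of radius $O(\delta)$ would suffice in Proposition 4.1, or whether Corollary 5.1.1 can be obtained by a combinatorial algorithm.
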